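# Shared Caches with Uncoded Prefetching: An Average of $N_0$ Users per Cache Suffices for the Full Gain of $N_0$ Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching in the high-SNR broadcast channel where a transmitter with $N_0\ge2$ antennas serves $K$ users who share $\Lambda$ caches. Each cache stores a fraction $\gamma$ of a library of at least $K$ files. Placement is uncoded and precedes the user-to-cache association, and the channel is generic and perfectly known. Parrinello, Ünsal and Elia proved that the antennas divide the optimal delay by $N_0$ if every occupied cache has at least $N_0$ users.

We prove the same conclusion for every association profile as soon as $K/\Lambda\ge N_0$, a threshold that is sharp up to rounding. When $\Lambda\gamma$ is a positive integer, it also suffices that one cache have at least $N_0(2+\gamma^{-(N_0-2)/(N_0-1)})$ users, whatever the other loads. For two antennas, we find the optimal delay of every profile. For any $N_0\le K$, we find the optimal delay of every profile within an additive gap of $\min\{1-\gamma,\ \gamma^{1/(N_0-1)}+N_0\gamma\}$. The scheme rests on a criterion that turns bounds on the orders of vanishing of polynomials into asymptotic interference alignment.

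## I. Introduction

Caches let one transmission serve several users, and multiple antennas let several transmissions take place at once. This work studies when these two gains multiply.

### A. Coded Caching with Shared Caches

In the shared-link network of Maddah-Ali and Niesen [2], $K$ users with their own caches can be served with delay $K(1-\gamma)/(1+K\gamma)$. This is optimal under uncoded placement [3], [4].

Parrinello, Ünsal and Elia [1] let the users share $\Lambda$ caches, with loads $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda$. Under uncoded placement, they showed that the optimal single-antenna delay is

$$T_1=\frac{\sum_{\lambda=1}^{\Lambda}\mathcal L_\lambda\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}},\qquad t=\Lambda\gamma\in\{0,\dots,\Lambda\},\tag{1}$$

with linear interpolation for other $\gamma$. Their main theorem states that the optimal delay with $N_0$ antennas is $T_1/N_0$, provided that every nonzero load is at least $N_0$. A single lightly loaded cache puts a network outside this theorem.

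### B. Caches with Fewer Users than Antennas

With one user per cache, one-shot linear schemes achieve $\min\{K,N_0+K\gamma\}$ degrees of freedom (DoF) [5], and this is optimal within that class [6]. The same DoF was obtained for uniformly shared caches with many antennas in [7]. Achievable DoF for arbitrary profiles were derived in [8].

Interference alignment can do better. With one user per cache, the scheme of Hachem, Niesen and Diggavi [9] has delay

$$\frac{T_1}{N_0}+(1-\gamma)\Big(1-\frac1{N_0}\Big).\tag{2}$$

Xu, Tao and Liu [10] combined alignment with zero-forcing in the same setting. To our knowledge, [1] remains the most general exact information-theoretic result for several antennas and non-uniform profiles.

*Current work.* We replace the minimum-load hypothesis of [1] by either of two conditions, one on an average of the loads and one on the heavily loaded caches alone. We also settle all profiles for two antennas. For $N_0\ge3$, the exact delay outside our two conditions is left open, and we bound it within an additive gap.

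Precoding with monomials in the channel coefficients goes back to Cadambe and Jafar [11], and to Motahari et al. [12] for constant channels. Our precoders are instead polynomials with prescribed orders of vanishing on sets of degenerate channels. The resulting criterion, Lemma 1, was suggested by the duality between effective divisors and movable curves [13], although its proof is elementary. Our main bound on orders of vanishing, Lemma 2(iv), extends to $N_0$ antennas an inequality of Keel and McKernan [14, Lemma 4.8] for points on a line.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a set $\mathcal S$, we abbreviate $\mathcal S\cup\{k\}$ and $\mathcal S\setminus\{k\}$ by $\mathcal S+k$ and $\mathcal S-k$. For real $x$ and integer $i\ge0$, we set $\binom xi=x(x-1)\cdots(x-i+1)/i!$, and $\binom xi=0$ for $i<0$. Unit vectors are denoted by $\mathbf e_j$ and the all-ones vector by $\mathbf 1$. Throughout, $N_0\ge2$ and

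$$\beta=\frac1{N_0-1},\qquad \alpha=1+\beta=\frac{N_0}{N_0-1}.$$

### D. Paper Outline

Section II gives the model and Section III the results. Section IV presents the scheme, computes its delay and works through an example. Section V proves the converse, and Section VI concludes. The lemmas are proved in the Appendix, Section VII.

## II. System Model

We use the wireless model of [1]. A transmitter with $N_0$ antennas holds $N\ge K$ independent files $W^1,\dots,W^N$ of $F$ uniform bits each, and serves $K$ single-antenna users.

*a) Cache placement phase.* Each of the $\Lambda$ caches stores at most $\gamma NF$ bits of the library, without coding. The association and the demands are not yet known.

*b) User-to-cache association.* The users are partitioned into sets $\mathcal U_1,\dots,\mathcal U_\Lambda$, some of which may be empty. The users in $\mathcal U_\lambda$ read cache $\lambda$ at no cost. For $\mathcal Q\subseteq[\Lambda]$, let $\mathcal U_{\mathcal Q}=\bigcup_{\lambda\in\mathcal Q}\mathcal U_\lambda$.

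*c) Content delivery.* User $k$ requests $W^{d_k}$. In each channel use it receives

$$y_k=\mathbf h_k^T\mathbf x+z_k,$$

where $\mathbf x\in\mathbb C^{N_0}$ has average power at most $P$, and the $z_k$ are independent unit Gaussian noises. All nodes know the current $K\times N_0$ matrix $H$ with rows $\mathbf h_k^T$. Our results hold in each of the following cases.

- *Fading.* $H$ is i.i.d. over time and has a density. Moreover, $\mathbb E\|H\|^2<\infty$, and $\mathbb E\log^+\|H_{\mathcal A}^{-1}\|<\infty$ for every submatrix $H_{\mathcal A}$ of $N_0$ rows. Rayleigh fading is an example.
- *Constant channel.* $H$ is fixed and lies outside a set of Lebesgue measure zero.

*d) Profiles and performance measure.* The profile $\boldsymbol{\mathcal L}=(\mathcal L_1,\dots,\mathcal L_\Lambda)$ lists the sizes $|\mathcal U_\lambda|$ in nonincreasing order. A scheme uses $n$ channel uses, and its error probability must vanish as $F\to\infty$ for every demand and every association with this profile. Its delay is

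$$\limsup_{P\to\infty}\ \limsup_{F\to\infty}\ \frac{n\log P}{F}.$$

We denote the infimum of the delay by $T^*=T^*(\boldsymbol{\mathcal L},N_0)$. By memory sharing, $T^*$ is convex in $\gamma$.

## III. Main Results

### A. Exact Delay for Any Number of Antennas

For a nonempty set $\mathcal Q\subseteq[\Lambda]$, let $m_{\mathcal Q}=\max_{\lambda\in\mathcal Q}\mathcal L_\lambda$.

**Theorem 1.** *In the model of Section II, let $t=\Lambda\gamma\in[\Lambda-1]$. Then*

$$T^*=\frac{T_1}{N_0}=\frac1{N_0}\,\frac{\sum_{\lambda}\mathcal L_\lambda\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}\tag{3}$$

*if at least one of the following conditions holds.*

*(a) For every $\lambda$ with $\mathcal L_\lambda>0$, the average of $m_{\mathcal Q}$ over the $(t+1)$-sets $\mathcal Q\ni\lambda$ is at least $N_0$.*

*(b) The excess $E=\sum_\lambda(\mathcal L_\lambda-N_0)^+$ satisfies*

$$E\ge N_0\Big(1+\gamma^{-\frac{N_0-2}{N_0-1}}\Big).$$

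*On the other hand, $T^*>T_1/N_0$ whenever $\mathcal L_1<N_0$.*

*Proof.* See Section IV for achievability and Section V for the lower bounds.

**Remark 1.** Since $m_{\mathcal Q}\ge\mathcal L_\lambda$ for $\lambda\in\mathcal Q$, the hypothesis of [1] implies (a). Condition (a) also holds whenever at most $t$ caches have fewer than $N_0$ users.

**Corollary 1.** *If $N_0\le K/\Lambda$, then $T^*=T_1/N_0$ for every profile and every $\gamma\in[0,1]$. If $N_0>\lceil K/\Lambda\rceil$, this equality fails for the most balanced profile at every $t\in[\Lambda-1]$.*

*Proof.* Let $t\in[\Lambda-1]$ and $\mathcal Q\ni\lambda$. Then $m_{\mathcal Q}$ is at least $\mathcal L_\lambda$, and at least the mean load of the other $t$ caches of $\mathcal Q$. The average in (a) is therefore at least

$$\max\Big\{\mathcal L_\lambda,\frac{K-\mathcal L_\lambda}{\Lambda-1}\Big\}\ge\frac K\Lambda .$$

At $t=0$, zero-forcing achieves $K/N_0$, and at $t=\Lambda$ the delay is zero. Memory sharing and the converse of Section V give all other $\gamma$. For the second claim, the most balanced profile has $\mathcal L_1=\lceil K/\Lambda\rceil<N_0$. ∎

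### B. Results for All Profiles

**Theorem 2.** *In the model of Section II, let $N_0=2$ and $K\ge2$. For every profile and every $t=\Lambda\gamma\in\{0,\dots,\Lambda\}$,*

$$T^*=\begin{cases}\dfrac{T_1}{2}, & \mathcal L_1\ge2,\\[8pt] \dfrac{T_1}{2}+\dfrac{t(\Lambda-t)}{2\Lambda(\Lambda-1)}, & \mathcal L_1=1.\end{cases}$$

*Between these points, $T^*$ is linear in $\gamma$.*

**Theorem 3.** *In the model of Section II, let $2\le N_0\le K$. For every profile and every $\gamma\in[0,1]$,*

$$0\le T^*-\frac{T_1}{N_0}\le\min\Big\{1-\gamma,\ \gamma^{\frac1{N_0-1}}+N_0\gamma\Big\}.$$

*Proof of Theorems 2 and 3.* The upper bounds are proved in Section IV-B, and the lower bounds in Section V.

### C. Interpretation of Results

*1) The range of the multiplicative gain.* With $K=30$ and $\Lambda=6$, every profile obtains the full gain from up to five antennas. With $N_0=3$, $\gamma=1/100$ and $\Lambda$ any multiple of $100$, one cache with $36$ users guarantees the full gain, however the other users are distributed. With $N_0=2$, one cache with two users is enough.

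*2) Small caches.* For fixed $N_0$, the gap in Theorem 3 tends to zero with $\gamma$, uniformly over $K\ge N_0$, $\Lambda$ and the profile. By comparison, the additive term in (2) tends to $1-1/N_0$.

*3) The role of alignment.* Fix $t$ and $N_0$, and take the profile $(\mathcal L_1,1,\dots,1)$ with the smallest $\mathcal L_1$ allowed by (b). As $\Lambda\to\infty$, we have $\mathcal L_1=o(\Lambda)$, so the optimal DoF $K(1-\gamma)/T^*$ tends to $N_0(t+1)$.

Under the placement of Section IV, all but a vanishing fraction of the requested subfiles are then known to only $t$ users. A one-shot zero-forcing transmission that carries such a subfile serves at most $N_0+t$ users. Such schemes therefore obtain only the sum of the two gains here, while the optimum is their product.

## IV. Coded Caching Scheme

### A. Description of the General Scheme

Fix $t\in[\Lambda-1]$.

*1) Cache placement phase.* We use the placement of [2], as does [1]. Each file $W^i$ is split into equal subfiles $W^i_{\mathcal T}$, indexed by the $t$-sets $\mathcal T\subseteq[\Lambda]$. Cache $\lambda$ stores the subfiles with $\lambda\in\mathcal T$.

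*2) Delivery phase.* Relabel the caches so that $|\mathcal U_\lambda|=\mathcal L_\lambda$. From now on, $\mathcal Q$ denotes a $(t+1)$-set of caches. A user $k\in\mathcal U_\lambda$ needs the subfile $W^{d_k}_{\mathcal Q-\lambda}$ for each $\mathcal Q\ni\lambda$. Repeated requests are treated as distinct.

A *stream on $\mathcal Q$* is a triple $\sigma=(\mathcal Q,\mathcal S,m)$, where $m\in[N_0]$ and $\mathcal S\subseteq\mathcal U_{\mathcal Q}$ contains at most $m$ users of each cache. It carries to each user of $\mathcal S$ a part of the subfile associated with $\mathcal Q$. Its interference is handled in three ways:

- between users of $\mathcal S$ with different caches, it is removed using the caches;
- between users of $\mathcal S$ with the same cache, it is zero-forced;
- at users outside $\mathcal S$, it is aligned.

A *plan* is a finite family of streams with weights $w_\sigma>0$ that covers all requests. This means that, for every $\mathcal Q$ and every $k\in\mathcal U_{\mathcal Q}$, the streams on $\mathcal Q$ that contain $k$ have total weight at least one.

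*3) The alignment criterion.* Define the set of degenerate channels

$$\mathcal D_{\mathcal S,m}=\{H\in\mathbb C^{K\times N_0}:\ \operatorname{rank}H_{[K]\setminus\mathcal S}\le N_0-m\}.$$

Let $f$ be a nonzero polynomial in the entries of $H$. Its multiplicity at a point is the lowest degree in its Taylor expansion there. Let $\nu_{\mathcal S,m}(f)$ be the least multiplicity of $f$ at a point of $\mathcal D_{\mathcal S,m}$, and set $\nu_{\mathcal S,m}(0)=\infty$. For a stream $\sigma$, we also write $\mathcal D_\sigma$ and $\nu_\sigma$.

The determinantal variety $\mathcal D_\sigma$ is irreducible, and the least multiplicity is attained on a nonempty Zariski-open subset of it. Hence

$$\nu_\sigma(fg)=\nu_\sigma(f)+\nu_\sigma(g),\qquad \nu_\sigma(f+g)\ge\min\{\nu_\sigma(f),\nu_\sigma(g)\}.\tag{4}$$

Let $r_j$ be the total degree of $f$ in the entries of $\mathbf h_j$, and let $r(\mathcal A)=\sum_{j\in\mathcal A}r_j$.

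**Lemma 1.** *Suppose that a plan and a number $I$ satisfy*

$$\sum_\sigma w_\sigma\nu_\sigma(f)\le I\,r([K])\quad\text{for every nonzero polynomial } f.\tag{5}$$

*Then $T^*\le\big(\binom{\Lambda-1}{t}+I\big)\big/\binom\Lambda t$.*

*Proof.* The precoders and decoders are constructed in Section VII-A.

Here $\binom{\Lambda-1}t$ counts the subfiles that a user needs, and $I$ is the space occupied by its interference, in the same units.

### B. Calculation of Delay

To verify (5), fix $f\ne0$ and put

$$\mu_m(\mathcal S)=\nu_{\mathcal S,m}(f)-\frac m{N_0}r([K])+r(\mathcal S),\qquad \mu=\mu_1 .$$

**Lemma 2.** *For every $\mathcal S\subseteq[K]$, the following hold.*

*(i) $\mu_m(\mathcal S)\le(1-m/N_0)\,r(\mathcal S)$.*

*(ii) $\mu(\mathcal S)\le\mu(\mathcal S')+r(\mathcal S\setminus\mathcal S')$ for $\mathcal S'\subseteq\mathcal S$.*

*(iii) $\sum_{k\in\mathcal A}\mu(\mathcal S+k)\le(N_0-1)\,r(\mathcal S)$ for every set $\mathcal A$ of $N_0$ users outside $\mathcal S$.*

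*(iv) $\sum_{k\in\mathcal S}\mu(\mathcal S-k)\le(|\mathcal S|-\alpha)\,\mu(\mathcal S)$.*

**Lemma 3.** *(i) If $0\le w_j\le\frac1{N_0}\sum_{k}w_k$ for every user $j$, then $\sum_jw_j\,\mu(\{j\})\le0$.*

*(ii) If $\mathcal A$ is a set of $u$ users and $1\le s\le u$, then*

$$\sum_{\mathcal S\subseteq\mathcal A,\,|\mathcal S|=s}\mu(\mathcal S)\le\binom{u-\alpha}{u-s}\mu(\mathcal A)\le\frac1\alpha\binom{u-1}{s-1}\Big(\frac su\Big)^{\beta}r(\mathcal A).$$

*Proof.* See Sections VII-B and VII-C.

In all our plans, the streams on each $\mathcal Q$ satisfy $\sum_{\sigma=(\mathcal Q,\mathcal S,m)}w_\sigma m=m_{\mathcal Q}$. In particular, there are no streams on $\mathcal Q$ if $m_{\mathcal Q}=0$. Define

$$\Phi_{\mathcal Q}=r(\mathcal U_{\mathcal Q})+\sum_{\sigma=(\mathcal Q,\mathcal S,m)}w_\sigma\big(\mu_m(\mathcal S)-r(\mathcal S)\big).$$

Exactly $\binom{\Lambda-\lambda}t$ sets $\mathcal Q$ have least element $\lambda$, so $\sum_{\mathcal Q}m_{\mathcal Q}=\binom\Lambda tT_1$. Therefore

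$$\sum_{\mathcal Q}\Phi_{\mathcal Q}=\sum_\sigma w_\sigma\nu_\sigma(f)+\Big[\binom{\Lambda-1}t-\binom\Lambda t\frac{T_1}{N_0}\Big]r([K]).$$

Lemma 1 now takes the form

$$\sum_{\mathcal Q}\Phi_{\mathcal Q}\le\kappa\,r([K])\ \text{ for all } f\ne0\quad\Longrightarrow\quad T^*\le\frac{T_1}{N_0}+\frac{\kappa}{\binom\Lambda t}.\tag{6}$$

We use two basic rules to choose the streams on a set $\mathcal Q$.

*Block rule.* Let $m=\min\{m_{\mathcal Q},N_0\}$. Spread the weight $m_{\mathcal Q}/m$ evenly over all streams $(\mathcal Q,\mathcal S,m)$ in which $\mathcal S$ has exactly $\min\{\mathcal L_\lambda,m\}$ users of each cache $\lambda\in\mathcal Q$. A user of cache $\lambda$ is covered with weight $m_{\mathcal Q}/\max\{m,\mathcal L_\lambda\}\ge1$. Lemma 2(i) gives

$$\Phi_{\mathcal Q}\le\sum_{\lambda\in\mathcal Q}\Big(1-\frac{m_{\mathcal Q}}{\max\{N_0,\mathcal L_\lambda\}}\Big)r(\mathcal U_\lambda).\tag{7}$$

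In particular, $\Phi_{\mathcal Q}\le0$ if $m_{\mathcal Q}\ge N_0$. With one user per cache, this rule recovers the delay (2) of [9].

*Round rule.* As in the single-antenna scheme of [1], let $\mathcal R_i$ contain the $i$th user of every cache that has at least $i$ users. Give weight one to $(\mathcal Q,\mathcal R_i\cap\mathcal U_{\mathcal Q},1)$ for each $i\in[m_{\mathcal Q}]$. These user sets partition $\mathcal U_{\mathcal Q}$, so

$$\Phi_{\mathcal Q}=\sum_{i=1}^{m_{\mathcal Q}}\mu(\mathcal R_i\cap\mathcal U_{\mathcal Q}).$$

**Lemma 4.** *Let $\mathcal C$ be a set of $c\ge t+1$ caches, and use the round rule on every $\mathcal Q\subseteq\mathcal C$. There are weights $0\le w_j\le\binom{c-1}t$ such that*

$$\sum_{\mathcal Q\subseteq\mathcal C}\Phi_{\mathcal Q}\le\sum_{j\in\mathcal U_{\mathcal C}}w_j\,\mu(\{j\})+\binom{c-1}t\Big(\frac tc\Big)^\beta r(\mathcal U_{\mathcal C}).$$

*Proof.* See Section VII-D.

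#### 1) Achievability for Theorem 1(a)

Use the block rule on every $\mathcal Q$ and sum (7). If $\mathcal L_\lambda\ge N_0$, every coefficient of $r(\mathcal U_\lambda)$ is nonpositive. If $0<\mathcal L_\lambda<N_0$, the total coefficient is $\sum_{\mathcal Q\ni\lambda}(1-m_{\mathcal Q}/N_0)$, which is nonpositive by (a). Thus (6) applies with $\kappa=0$. ∎

#### 2) Achievability for Theorem 1(b)

Let $\mathcal C$ be the set of caches with at most $N_0$ users, and let $c=|\mathcal C|$. If $c\le t$, condition (a) holds, so assume $c\ge t+1$. Put $\theta=N_0/E<1$, and $E_\lambda=\mathcal L_\lambda-N_0$ for $\lambda\notin\mathcal C$.

Use the round rule if $\mathcal Q\subseteq\mathcal C$. Use the block rule if $\mathcal Q$ has at least two caches outside $\mathcal C$, which gives $\Phi_{\mathcal Q}\le0$. Every other set has the form $\mathcal Q=\mathcal T+\lambda$, with $\mathcal T\subseteq\mathcal C$ and $\lambda\notin\mathcal C$. On such a set, use

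- the streams $(\mathcal Q,\{j\},1)$ for $j\in\mathcal U_\lambda$, each with weight $\theta E_\lambda/\mathcal L_\lambda$;
- the streams of the block rule, with their total weight reduced to $(\mathcal L_\lambda-\theta E_\lambda)/N_0$.

These streams satisfy $\sum w_\sigma m=\mathcal L_\lambda=m_{\mathcal Q}$. They cover each user of $\mathcal U_\lambda$ with weight exactly one, and each user of $\mathcal U_{\mathcal T}$ with weight $1+(1-\theta)E_\lambda/N_0$. Since $\mu_{N_0}\le0$ by Lemma 2(i),

$$\Phi_{\mathcal T+\lambda}\le\frac{\theta E_\lambda}{\mathcal L_\lambda}\sum_{j\in\mathcal U_\lambda}\mu(\{j\})-\frac{(1-\theta)E_\lambda}{N_0}\,r(\mathcal U_{\mathcal T}).$$

Sum over $\mathcal T$ and $\lambda$, and add the bound of Lemma 4. Each term $\mu(\{j\})$ has weight at most $\binom ct$. The users outside $\mathcal U_{\mathcal C}$ alone contribute total weight $\theta E\binom ct=N_0\binom ct$. By Lemma 3(i), these terms have a nonpositive sum.

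What remains is $r(\mathcal U_{\mathcal C})$ multiplied by

$$\binom{c-1}t\Big(\frac tc\Big)^\beta-\frac{E-N_0}{N_0}\binom{c-1}{t-1}\le\binom{c-1}{t-1}\Big[\Big(\frac ct\Big)^{1-\beta}-\frac{E-N_0}{N_0}\Big].$$

Since $c/t\le1/\gamma$ and $1-\beta=\frac{N_0-2}{N_0-1}$, condition (b) makes this nonpositive. Again (6) applies with $\kappa=0$. ∎

#### 3) Achievability for Theorem 2

Here $\alpha=2$. Zero-forcing handles $t=0$, the case $t=\Lambda$ is trivial, and memory sharing handles non-integer $t$. So let $t\in[\Lambda-1]$.

*Case $\mathcal L_1\ge2$.* Let $\mathcal C$ be the set of caches with at most one user. Put $\mathcal A=\mathcal U_{\mathcal C}$ and $u=|\mathcal A|$. If $u=0$, Theorem 1(a) applies, so assume $u\ge1$. Choose the streams as follows.

- If $\mathcal Q\not\subseteq\mathcal C\cup\{1\}$, use the block rule, which gives $\Phi_{\mathcal Q}\le0$.
- If $\mathcal Q\subseteq\mathcal C$, use the round rule.
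- If $\mathcal Q=\mathcal T\cup\{1\}$ with $\mathcal T\subseteq\mathcal C$, give weight one to $(\mathcal Q,\mathcal U_{\mathcal T}+k,1)$ for every $k\in\mathcal U_1$.

Group the sets of the last two kinds according to which empty caches they contain. Consider a group whose sets have $s$ occupied caches. If $s=0$, it contributes nothing. For $1\le s\le u+1$, define

$$G_0=\sum_{\substack{\mathcal S\subseteq\mathcal A\\|\mathcal S|=s}}\mu(\mathcal S),\qquad G_k=\sum_{\substack{\mathcal S\subseteq\mathcal A\\|\mathcal S|=s-1}}\mu(\mathcal S+k),\qquad X=\binom{u-1}{s-2}r(\mathcal A).$$

The group contributes $G_0+\sum_{k\in\mathcal U_1}G_k-(\mathcal L_1-1)X$ to $\sum_{\mathcal Q}\Phi_{\mathcal Q}$.

Let $k,k'\in\mathcal U_1$ be distinct. Lemma 2(iii) gives

$$G_k+G_{k'}\le X.\tag{8}$$

Applying Lemma 3(ii) to $\mathcal A+k$ and to $\mathcal A+k'$, and then Lemma 2(iii), gives

$$2G_0+G_k+G_{k'}\le\binom{u-1}{s-2}\big(\mu(\mathcal A+k)+\mu(\mathcal A+k')\big)\le X.\tag{9}$$

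Multiply (8) by $(\mathcal L_1-1)/2$ and (9) by $1/2$. Add the results and average over the pairs $k,k'$. This yields

$$G_0+\sum_{k\in\mathcal U_1}G_k\le\frac{\mathcal L_1}2X\le(\mathcal L_1-1)X.$$

Every group thus contributes at most zero, and (6) applies with $\kappa=0$.

*Case $\mathcal L_1=1$.* Use the round rule everywhere. Each set of $s\ge1$ users occurs in $\binom{\Lambda-K}{t+1-s}$ streams. By Lemmas 3(ii) and 2(i),

$$\sum_{\mathcal Q}\Phi_{\mathcal Q}\le\sum_{s\ge1}\binom{\Lambda-K}{t+1-s}\binom{K-2}{s-2}\frac{r([K])}2=\frac12\binom{\Lambda-2}{t-1}r([K]).$$

Now apply (6), noting that $\binom{\Lambda-2}{t-1}/\binom\Lambda t=\frac{t(\Lambda-t)}{\Lambda(\Lambda-1)}$. For $K=\Lambda$, this delay was achieved in [5] when $K\le t+2$, and in [10] when $K=t+3$. ∎

#### 4) Achievability for Theorem 3

The delay $T_1/N_0$ is achievable at $t=0$ and $t=\Lambda$, and the claimed gap is concave in $\gamma$. By memory sharing, it suffices to treat $t\in[\Lambda-1]$.

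With the block rule everywhere, (7) allows $\kappa=\binom{\Lambda-1}t$. This gives the gap $1-\gamma$.

For the second bound, use the round rule everywhere. Let $\rho\le N_0$ be the least integer with $\mathcal L_1+\dots+\mathcal L_\rho\ge N_0$. Put $\mathcal C=[\Lambda]\setminus[\rho]$ and $c=\Lambda-\rho$. If $\mathcal Q$ has least element $\lambda\le\rho$, each of its streams contains one user of $\mathcal U_\lambda$. Lemma 2(ii) then gives

$$\Phi_{\mathcal Q}\le\sum_{j\in\mathcal U_\lambda}\mu(\{j\})+r(\mathcal U_{\mathcal Q-\lambda}).$$

If $\mathcal Q$ contains at least two caches of $[\rho]$, we weaken this to $\Phi_{\mathcal Q}\le r(\mathcal U_{\mathcal Q})$, using Lemma 2(i).

Sum these bounds over all $\mathcal Q\not\subseteq\mathcal C$. Each $j\in\mathcal U_{[\rho]}$ contributes $\mu(\{j\})$ exactly $\binom ct$ times. A term $r_j$ appears only when $\mathcal Q$ contains both the cache of $j$ and a different cache from $[\rho]$. Hence

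$$\sum_{\mathcal Q\not\subseteq\mathcal C}\Phi_{\mathcal Q}\le\binom ct\sum_{j\in\mathcal U_{[\rho]}}\mu(\{j\})+N_0\binom{\Lambda-2}{t-1}r([K]).$$

If $c\ge t+1$, add the bound of Lemma 4. Every term $\mu(\{j\})$ has weight at most $\binom ct$, and at least $N_0$ of them have exactly this weight. Lemma 3(i) lets us drop these terms. Finally,

$$\frac{\binom{\Lambda-2}{t-1}}{\binom\Lambda t}\le\gamma,\qquad\text{and for } c\ge t+1,\quad \frac{\binom{c-1}t}{\binom\Lambda t}\Big(\frac tc\Big)^\beta\le\frac c\Lambda\Big(\frac tc\Big)^\beta\le\gamma^\beta .$$

By (6), the gap is at most $N_0\gamma+\gamma^\beta$. ∎

### C. Scheme Example: $K=15$, $\Lambda=3$, $N_0=6$ and $\boldsymbol{\mathcal L}=(8,5,2)$

Let $t=1$, so that $T_1=7$. For this profile, the theorem of [1] covers $N_0\le2$. We take $N_0=6$ and use the block rule.

On each of $\{1,2\}$ and $\{1,3\}$, the streams have $m=6$ and total weight $4/3$. Each stream contains six of the eight users of cache 1, and all users of the other cache. On $\{2,3\}$ there is one stream, with $m=5$ and weight one.

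Lemma 2(i) says that $\nu_{\mathcal S,m}(f)\le\frac m6\,r([K]\setminus\mathcal S)$. Summing over the streams gives

$$\sum_\sigma w_\sigma\nu_\sigma(f)\le\Big(\frac13+\frac13+\frac56\Big)r(\mathcal U_1)+\frac43r(\mathcal U_2)+\frac43r(\mathcal U_3)\le\frac32r([K]).$$

Lemma 1 with $I=3/2$ gives the delay $(2+3/2)/3=7/6=T_1/6$.

## V. Information Theoretic Converse

We refine the converse of [1] by letting each of the first $N_0$ users contribute its whole uncached demand. The reconstruction of all outputs from $N_0$ of them is a standard step (see, e.g., [16]). The averaging follows [1], [3], [4].

List the users cache by cache, starting with the most populated cache. Let $\rho(k)$ be the rank of the cache of user $k$. For integer $t$, define

$$p_\rho(t)=\frac{\binom{\Lambda-\rho}t}{\binom\Lambda t}=\frac{\binom{\Lambda-t}\rho}{\binom\Lambda\rho},$$

and interpolate linearly. The second form shows that $p_\rho$ is convex and nonincreasing. With $t=\Lambda\gamma$, we have $p_1(t)=1-\gamma$ and $T_1=\sum_kp_{\rho(k)}(t)$. We will prove that, for every $\gamma\in[0,1]$,

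$$T^*\ge1-\gamma+\frac1{N_0}\sum_{k=N_0+1}^Kp_{\rho(k)}(\Lambda\gamma).\tag{10}$$

*Bound for one association and one demand.* Let the requests be distinct. Write $V_k$ for the file requested by user $k$, $Z_k$ for its cache content and $Y_k$ for its received sequence. Let $X$ be the transmitted sequence. All quantities below are conditioned on the channel matrices, and the $O(n)$ terms do not depend on $P$.

Suppose first that $K\ge N_0$, and put $G=(V_k,Z_k)_{k\le N_0}$. The library, $X$ and the outputs form a Markov chain. For $k\le N_0$, Fano's inequality therefore gives

$$\begin{aligned}n\log P+O(n)&\ge I(X;Y_k\mid Z_k)\\&=I(V_k;Y_k\mid Z_k)+I(X;Y_k\mid Z_k,V_k)\\&\ge \mathsf H(V_k\mid Z_k)+I(X;Y_k\mid G)-o(F).\end{aligned}\tag{11}$$

Since the noises are independent,

$$\sum_{k\le N_0}I(X;Y_k\mid G)\ge I(X;Y_{[N_0]}\mid G).$$

For $k>N_0$, the difference $y_k-\mathbf h_k^TH_{[N_0]}^{-1}\mathbf y_{[N_0]}$ consists only of noise, and its log-variance has finite mean. Hence

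$$I(X;Y_{[N_0]}\mid G)\ge I(X;Y_{[K]}\mid G)-O(n).$$

Next reveal $Z_{N_0+1},V_{N_0+1},\dots,Z_K,V_K$ in this order. Data processing, the chain rule and Fano's inequality give

$$I(X;Y_{[K]}\mid G)\ge\sum_{k>N_0}\mathsf H(V_k\mid Z_{[k]},V_{[k-1]})-o(F).$$

Summing (11) over $k\le N_0$, we obtain

$$N_0\,n\log P+O(n)\ge\sum_{k\le N_0}\mathsf H(V_k\mid Z_k)+\sum_{k>N_0}\mathsf H(V_k\mid Z_{[k]},V_{[k-1]})-o(F).\tag{12}$$

*Averaging.* Because placement is uncoded, each entropy in (12) counts the bits of $V_k$ that are absent from the indicated caches. Assign the ranks to the caches by a uniformly random permutation, and choose the distinct requests uniformly.

A bit stored in $i$ caches is absent from the caches of $\rho$ given ranks with probability $p_\rho(i)$. The mean of $i$ over the library is at most $\Lambda\gamma$. By Jensen's inequality, the two sums in (12) have total expectation at least

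$$F\Big[N_0(1-\gamma)+\sum_{k>N_0}p_{\rho(k)}(\Lambda\gamma)\Big].$$

Dividing by $N_0F$ and taking limits proves (10). If $K<N_0$, the same averaging applied to $n\log P+O(n)\ge\mathsf H(V_1\mid Z_1)-o(F)$ proves (10).

*Consequences.* We can rewrite (10) as

$$T^*-\frac{T_1}{N_0}\ge\frac1{N_0}\Big[N_0\,p_1(t)-\sum_{k\le\min\{K,N_0\}}p_{\rho(k)}(t)\Big]\ge0 .$$

Suppose that $\mathcal L_1<N_0$ and $t\in[\Lambda-1]$. Then either $K<N_0$ or $\rho(N_0)\ge2$, and in both cases the bracket is positive. If $N_0=2$, $\mathcal L_1=1$ and $K\ge2$, the bracket is $p_1(t)-p_2(t)$, which equals $\frac{t(\Lambda-t)}{\Lambda(\Lambda-1)}$ at integer $t$. This proves the lower bounds in Theorems 1–3. ∎

## VI. Conclusions

Under uncoded placement and generic channels, the $N_0$-fold reduction in delay does not require $N_0$ users at every occupied cache. An average of $N_0$ users per cache suffices. So does one sufficiently loaded cache, and with two antennas one cache with two users is enough.

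For $N_0\ge3$, we have not determined the exact delay of profiles that satisfy neither condition of Theorem 1. In particular, we do not know whether the necessary condition $\mathcal L_1\ge N_0$ is sufficient. The scheme is also asymptotic: it needs very fine subpacketization and exact channel knowledge, and we make no claim about moderate SNR.

## VII. Appendix

### A. Proof of Lemma 1

Taking $f$ to be an entry of $H$ in (5) shows that $I\ge0$.

*Step 1: Beam directions.* Fix a stream $\sigma=(\mathcal Q,\mathcal S,m)$ and a user $k\in\mathcal S\cap\mathcal U_\lambda$. Let $\mathcal J=\mathcal S\cap\mathcal U_\lambda$ and $\mathcal B=[K]\setminus\mathcal S$. Choose $\mathcal B_0\subseteq\mathcal B$ of size $\min\{|\mathcal B|,N_0-m\}$, so that $|\mathcal J|+|\mathcal B_0|\le N_0$.

Take the rows $\mathbf h_j^T$ for $j\in\mathcal J\cup\mathcal B_0$, and complete them to a square matrix with the last rows of the identity. Let $\mathbf v_{\sigma,k}$ be the vector of cofactors of row $k$. Its entries have degree at most one in each row of $H$. We claim that

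$$\nu_\sigma(\mathbf h_j^T\mathbf v_{\sigma,k})\ge1\ \text{ for } j\in\mathcal B\cup(\mathcal J-k),\qquad \nu_\sigma(\mathbf h_k^T\mathbf v_{\sigma,k})=0.\tag{13}$$

Each of these products is a determinant. For $j\in\mathcal B_0\cup(\mathcal J-k)$, it has a repeated row. For $j\in\mathcal B\setminus\mathcal B_0$, it has $N_0-m+1$ rows from $\mathcal B$, so it vanishes on $\mathcal D_\sigma$. For $j=k$, set the rows in $\mathcal J\cup\mathcal B_0$ equal to the first rows of the identity, and all other rows to zero. This point lies in $\mathcal D_\sigma$, and the determinant there is one.

*Step 2: One block of precoders.* For integer vectors $\mathbf r=(r_j)_j$ and $\mathbf n=(n_\sigma)_\sigma$, define the finite-dimensional rational vector space

$$\mathcal V(\mathbf r,\mathbf n)=\{f\in\mathbb Q[H]:\ \deg_{\mathbf h_j}f\le r_j\ \ \forall j,\quad \nu_\sigma(f)\ge n_\sigma\ \ \forall\sigma\}.$$

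Fix $(\mathbf r,\mathbf n)$, and write $\mathcal V=\mathcal V(\mathbf r,\mathbf n)$ and $\mathcal V_j=\mathcal V(\mathbf r+\mathbf e_j,\mathbf n)$. Let $\mathcal G_\sigma$ be a complement of $\mathcal V(\mathbf r-\mathbf 1,\mathbf n)$ in $\mathcal V(\mathbf r-\mathbf 1,\mathbf n-\mathbf e_\sigma)$. Every nonzero $g\in\mathcal G_\sigma$ satisfies

$$\nu_\sigma(g)=n_\sigma-1,\qquad\nu_{\sigma'}(g)\ge n_{\sigma'}\quad(\sigma'\ne\sigma).\tag{14}$$

Put $a_\sigma=\dim\mathcal G_\sigma$ and $b_j=\dim\mathcal V_j-\dim\mathcal V$.

Choose a set $\Omega$ of $\dim\mathcal V$ rational matrices such that evaluation $\mathcal V\to\mathbb Q^\Omega$ is bijective. Let $\mathcal I_j$ be the space of elements of $\mathcal V_j$ that vanish on $\Omega$. Since $\mathcal V\subseteq\mathcal V_j$, we have $\dim\mathcal I_j=b_j$.

For every $\sigma$, every $k\in\mathcal S$ and every $g$ in a basis of $\mathcal G_\sigma$, form the precoder

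$$\mathbf p=g\,\mathbf v_{\sigma,k}-\mathbf u,$$

where $\mathbf u\in\mathcal V^{N_0}$ is the unique vector that agrees with $g\,\mathbf v_{\sigma,k}$ on $\Omega$. This precoder carries one symbol of $W^{d_k}_{\mathcal Q-\lambda}$, where $k\in\mathcal U_\lambda$. It vanishes on $\Omega$, and $\mathbf h_j^T\mathbf u\in\mathcal V_j$ for every $j$. There are three kinds of receivers.

- A user in $\mathcal S\setminus\mathcal U_\lambda$ has the subfile in its cache and subtracts the symbol.
- At any other user $j\ne k$, (4), (13) and (14) give $g\,\mathbf h_j^T\mathbf v_{\sigma,k}\in\mathcal V_j$. Hence $\mathbf h_j^T\mathbf p\in\mathcal I_j$.
- At user $k$, the polynomials $\mathbf h_k^T\mathbf p$ of all its desired symbols are linearly independent modulo $\mathcal V_k$, and hence modulo $\mathcal I_k$.

To prove the last statement, take a nontrivial combination of these polynomials. Modulo $\mathcal V_k$, it equals $\sum_\sigma g_\sigma\mathbf h_k^T\mathbf v_{\sigma,k}$, where $g_\sigma\in\mathcal G_\sigma$ and some $g_\sigma\ne0$. By (13) and (14), the corresponding term has $\nu_\sigma=n_\sigma-1$, while all other terms have $\nu_\sigma\ge n_\sigma$. The sum therefore has $\nu_\sigma=n_\sigma-1$ and is not in $\mathcal V_k$.

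Thus the block provides $a_\sigma$ symbols to each user of stream $\sigma$, and occupies $b_j$ interference dimensions at user $j$.

*Step 3: Averaging over blocks.* For $\epsilon,\eta>0$, let $|\mathbf r|=\sum_jr_j$ and

$$\pi(\mathbf r,\mathbf n)=\exp\Big(\epsilon\sum_\sigma w_\sigma n_\sigma-\epsilon(I+\eta)|\mathbf r|\Big),\qquad\Theta=\sum_{\mathbf r,\mathbf n}\pi(\mathbf r,\mathbf n)\dim\mathcal V(\mathbf r,\mathbf n),$$

where the sum is over all integer vectors. The constant polynomials show that $\Theta>0$.

We check that $\Theta$ is finite. If $\mathcal V(\mathbf r,\mathbf n)\ne0$, then $\mathbf r\ge0$, and (5) gives $\sum_\sigma w_\sigma n_\sigma^+\le I|\mathbf r|$. For such terms,

$$\pi(\mathbf r,\mathbf n)\le\exp\Big(-\epsilon\eta|\mathbf r|-\epsilon\sum_\sigma w_\sigma(-n_\sigma)^+\Big).$$

Both $\dim\mathcal V(\mathbf r,\mathbf n)$ and the number of possible vectors $(n_\sigma^+)_\sigma$ are bounded by polynomials in $|\mathbf r|$. The sums over negative $n_\sigma$ are geometric. So $\Theta<\infty$.

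Shifting the summation indices gives the identities

$$\sum_{\mathbf r,\mathbf n}\pi\,a_\sigma=e^{-\epsilon K(I+\eta)}\big(e^{\epsilon w_\sigma}-1\big)\Theta,\qquad\sum_{\mathbf r,\mathbf n}\pi\,b_j=\big(e^{\epsilon(I+\eta)}-1\big)\Theta .$$

After division by $\epsilon\Theta$, these tend to $w_\sigma$ and $I+\eta$ as $\epsilon\to0$. For small $\epsilon$, a positive multiple $\pi'$ of $\pi$ therefore satisfies $\sum\pi'a_\sigma>w_\sigma$ for all $\sigma$, and $\sum\pi'b_j<I+2\eta$ for all $j$.

All terms are nonnegative. We may keep finitely many of them, approximate their weights by rationals, and clear denominators. This gives a finite list of blocks, with repetitions, and an integer $q\ge2$ such that

$$\sum_{\text{blocks}}a_\sigma\ge q\,w_\sigma,\qquad\sum_{\text{blocks}}b_j\le q\,(I+2\eta).$$

Multiply the precoders and the spaces $\mathcal I_j$ of the $i$th block by $h_{11}^{iD}$, where $D$ exceeds all degrees that occur. Different blocks then use disjoint sets of monomials at every receiver.

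By the definition of a plan, each requested subfile now has at least $q$ precoders, and we keep exactly $q$. After subtracting cached symbols, each user sees polynomials in a space of dimension at most

$$\Delta=\Big\lfloor q\Big(\tbinom{\Lambda-1}t+I+2\eta\Big)\Big\rfloor .$$

Its desired polynomials are independent modulo the span of its interference. This also holds over $\mathbb C$, since all coefficients are rational.

*Step 4: Transmission.* Split each requested subfile into $q$ parts. Encode each part separately into the symbols of one precoder.

In the fading case, repeat the symbols $s_{\mathbf p}$ over $\Delta$ channel uses, sending $\sum_{\mathbf p}\mathbf p(H)s_{\mathbf p}$ for the current $H$. A nonzero polynomial is almost surely nonzero at $H$. Each new channel use therefore reduces the kernel of the evaluation map until that kernel is zero. After $\Delta$ uses, evaluation is almost surely injective on each user's space, so a linear filter isolates every desired symbol.

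To control power, send zero when $\|H\|>C$. Declare the $\Delta$ uses erased if this happens, or if some filter has noise gain above $C$. The erasure probability $\delta_C$ tends to zero as $C\to\infty$. Gaussian codes then carry $(1-\delta_C)\log P-O(1)$ bits per precoder in $\Delta$ channel uses.

For a constant channel, we use real interference alignment [12] with the following consequence of Kleinbock's theorem [15, Theorem 1.1]. If $\phi_1,\dots,\phi_\Delta$ are linearly independent polynomials and $\Delta\ge2$, then for almost every complex $H$ and every $\delta>0$ there is $c>0$ such that

$$\Big|\sum_iu_i\phi_i(H)\Big|\ge c\,\|\mathbf u\|_\infty^{-(\Delta-2)/2-\delta}\quad\text{for all nonzero }\mathbf u\in\mathbb Z^\Delta .$$

This is the extremality of the analytic map $(\phi_2/\phi_1,\dots,\phi_\Delta/\phi_1)$.

Use integer symbols of magnitude at most $A=P^{1/(\Delta+4\delta)}$, scaled by a constant times $\sqrt P/A$. At a given user, let the $\phi_i$ be its desired polynomials together with a basis of its interference space, padded to $\Delta$ independent polynomials. Scale the interference basis so that all coefficients are integers, which then have size $O(A)$.

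The received constellation has minimum distance at least a constant times $\sqrt P\,A^{-\Delta/2-\delta}=A^\delta$. The symbol error probability thus tends to zero as $P\to\infty$. An outer code carries $(1-o(1))\log A$ bits per precoder in each channel use. Only countably many exceptional null sets arise if $\eta$ runs through a sequence tending to zero.

In both cases, each precoder approaches $1/\Delta$ DoF and must carry $F/\big(q\binom\Lambda t\big)$ bits. Hence

$$T^*\le\frac{\Delta}{q\binom\Lambda t}\le\frac{\binom{\Lambda-1}t+I+2\eta}{\binom\Lambda t}.$$

Letting $\eta\to0$ completes the proof. ∎

### B. Proof of Lemma 2

We use three elementary facts. First, a change of antenna basis $H\mapsto HA$, with $A$ invertible, preserves all $r_j$ and all $\nu_{\mathcal S,m}$. Second, a polynomial substitution cannot lower the multiplicity at a point. Third, if a polynomial has multiplicity at least $\nu$ wherever certain coordinates vanish, then each of its monomials has degree at least $\nu$ in those coordinates.

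*(i)* Choose a monomial of $f$. Its degree in the rows outside $\mathcal S$ is at most $r([K]\setminus\mathcal S)$. There are therefore $m$ columns in which these rows contribute degree at most $\frac m{N_0}r([K]\setminus\mathcal S)$. The subspace on which those entries vanish lies in $\mathcal D_{\mathcal S,m}$. Hence $\nu_{\mathcal S,m}(f)\le\frac m{N_0}r([K]\setminus\mathcal S)$, which is (i).

*(ii)* Since $\mathcal D_{\mathcal S',1}\subseteq\mathcal D_{\mathcal S,1}$, we have $\nu_{\mathcal S,1}(f)\le\nu_{\mathcal S',1}(f)$, which is (ii).

*(iii)* Fix an invertible value of $H_{\mathcal A}$ for which $f$ remains a nonzero polynomial in the other rows. Change the antenna basis so that this value is the identity, and index the columns by $\mathcal A$. Put $\mathcal B=[K]\setminus(\mathcal S\cup\mathcal A)$.

If column $k$ vanishes in the rows of $\mathcal B$, then $H\in\mathcal D_{\mathcal S+k,1}$. Every monomial of the restricted polynomial thus has degree at least $\nu_{\mathcal S+k,1}(f)$ in those entries. Summing over $k$ gives $\sum_{k\in\mathcal A}\nu_{\mathcal S+k,1}(f)\le r(\mathcal B)$, which is (iii).

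*(iv)* Put $\mathcal B=[K]\setminus\mathcal S$, $\nu=\nu_{\mathcal S,1}(f)$ and $\delta_k=\nu_{\mathcal S-k,1}(f)-\nu\ge0$. Substituting the definition of $\mu$ shows that (iv) is equivalent to

$$N_0\,\nu+(N_0-1)\sum_{k\in\mathcal S}\delta_k\le r(\mathcal B).\tag{15}$$

Identify row $j$ with the polynomial $h_j(y)=\sum_{i=1}^{N_0}h_{ji}y^{i-1}$. Rows with a common root then have rank at most $N_0-1$. Choose $H^0\in\mathcal D_{\mathcal S,1}$ at which $f$ has multiplicity $\nu$. After a change of antenna basis, we may assume that $h^0_j(1)=0$ for all $j\in\mathcal B$.

For each fixed $z\in\mathbb C$, division by $y-z$ gives linear coordinates $(g_j,e_j)$ on the rows in $\mathcal B$:

$$h_j(y)=(y-z)\,g_j(y)+e_j,\qquad\deg g_j\le N_0-2,\quad e_j\in\mathbb C.$$

Substituting into $f$ yields a polynomial $\Psi(z,g,e,H_{\mathcal S})$. The set $\{e=0\}$ lies in $\mathcal D_{\mathcal S,1}$ for every $z$, so all terms of $\Psi$ have degree at least $\nu$ in $e$. The part $\Psi_\nu$ of degree exactly $\nu$ is nonzero. Otherwise, taking $z=1$ would show that the multiplicity at $H^0$ exceeds $\nu$.

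Fix generic values of $g$, of $H_{\mathcal S}$ and of scalars $c=(c_j)_{j\in\mathcal B}$. Then $\psi(z)=\Psi_\nu(z,g,c,H_{\mathcal S})$ is not identically zero. Moreover, the polynomials $h_k$, $k\in\mathcal S$, have $(N_0-1)|\mathcal S|$ distinct nonzero roots in total.

Let $\varphi(z,\epsilon)$ be the value of $f$ when

$$h_j(y)=(y-z)\,g_j(y)+\epsilon\,c_j\,y^{N_0-1},\qquad j\in\mathcal B .$$

These rows are affine in $(z,\epsilon)$, so $\varphi$ has total degree at most $r(\mathcal B)$. On division by $y-z$, row $j$ has remainder $\epsilon c_jz^{N_0-1}$ and a quotient congruent to $g_j$ modulo $\epsilon$. Therefore

$$\varphi(z,\epsilon)\equiv\epsilon^\nu z^{(N_0-1)\nu}\,\psi(z)\pmod{\epsilon^{\nu+1}}.\tag{16}$$

Comparing degrees gives $N_0\nu+\deg\psi\le r(\mathcal B)$.

Now let $z_0$ be a root of $h_k$, with $k\in\mathcal S$. At $(z,\epsilon)=(z_0,0)$, all rows in $\mathcal B+k$ have the root $z_0$, so the matrix lies in $\mathcal D_{\mathcal S-k,1}$. Thus $\varphi$ has multiplicity at least $\nu+\delta_k$ there. Since $z_0\ne0$, (16) shows that $\psi$ vanishes at $z_0$ to order at least $\delta_k$. Counting all these roots gives $\deg\psi\ge(N_0-1)\sum_k\delta_k$, and (15) follows. ∎

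### C. Proof of Lemma 3

*(i)* If the weights are not all zero, rescale them to sum to $N_0$. They then lie in the polytope $\{x\in[0,1]^K:\sum_jx_j=N_0\}$, whose vertices are the indicator vectors of the $N_0$-sets. At each vertex, the claim is Lemma 2(iii) with $\mathcal S=\emptyset$.

*(ii)* Let $M_s$ denote the sum on the left. Summing Lemma 2(iv) over the $(s+1)$-subsets of $\mathcal A$ gives

$$(u-s)M_s\le(s+1-\alpha)M_{s+1},\qquad1\le s<u .$$

The coefficients are nonnegative because $\alpha\le2$. Iterating up to $M_u=\mu(\mathcal A)$ proves the first inequality.

For the second, Lemma 2(i) gives $\mu(\mathcal A)\le r(\mathcal A)/\alpha$. Using $1-\beta x\le(1+x)^{-\beta}$ for $x\ge0$, we also have

$$0\le\frac{\binom{u-\alpha}{u-s}}{\binom{u-1}{s-1}}=\prod_{i=s}^{u-1}\Big(1-\frac\beta i\Big)\le\prod_{i=s}^{u-1}\Big(\frac i{i+1}\Big)^\beta=\Big(\frac su\Big)^\beta .$$

Together these give the second inequality. ∎

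### D. Proof of Lemma 4

Fix a round $i$, let $\mathcal A=\mathcal R_i\cap\mathcal U_{\mathcal C}$, and suppose that $u=|\mathcal A|\ge1$. For $s\ge1$, each $s$-subset of $\mathcal A$ occurs in $\binom{c-u}{t+1-s}$ streams. The subsets with $s=1$ give the weights $w_j=\binom{c-u}t\le\binom{c-1}t$.

By Lemma 3(ii), the subsets with $s\ge2$ contribute at most $r(\mathcal A)$ times

$$\frac1\alpha\sum_{s\ge2}\binom{c-u}{t+1-s}\binom{u-1}{s-1}\Big(\frac su\Big)^\beta\le\frac1\alpha\binom{c-1}t\,\mathbb E\Big[\Big(\frac{2\xi}u\Big)^\beta\Big].$$

Here we used $s\le2(s-1)$, and $\xi$ is the number of marked elements in a uniform $t$-subset of $c-1$ elements, of which $u-1$ are marked. Its mean is $t(u-1)/(c-1)\le tu/c$.

Since $0<\beta\le1$, Jensen's inequality and $2^\beta\le1+\beta=\alpha$ bound the right side by $\binom{c-1}t(t/c)^\beta$. The sets $\mathcal R_i\cap\mathcal U_{\mathcal C}$ partition $\mathcal U_{\mathcal C}$, so summing over the rounds proves the lemma. ∎

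## References

[1] E. Parrinello, A. Ünsal and P. Elia, "Fundamental limits of caching in heterogeneous networks with uncoded prefetching," arXiv:1811.06247, 2018. Journal version: "Fundamental limits of coded caching with multiple antennas, shared caches and uncoded prefetching," *IEEE Trans. Inf. Theory*, 2020.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," *Proc. IEEE ITW*, 2016.

[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[5] S. P. Shariatpanahi, S. A. Motahari and B. H. Khalaj, "Multi-server coded caching," *IEEE Trans. Inf. Theory*, 2016.

[6] E. Lampiris, A. Bazco-Nogueras and P. Elia, "Resolving the feedback bottleneck of multi-antenna coded caching," arXiv:1811.03935.

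[7] E. Parrinello, P. Elia and E. Lampiris, "Extending the optimality range of multi-antenna coded caching with shared caches," *Proc. IEEE ISIT*, 2020.

[8] M. Abolpour, M. Salehi and A. Tölli, "Cache-aided communications in MISO networks with dynamic user behavior," arXiv:2310.13298.

[9] J. Hachem, U. Niesen and S. Diggavi, "Degrees of freedom of cache-aided wireless interference networks," arXiv:1606.03175.

[10] F. Xu, M. Tao and K. Liu, "Fundamental tradeoff between storage and latency in cache-aided wireless interference networks," arXiv:1605.00203.

[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[12] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

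[13] S. Boucksom, J.-P. Demailly, M. Păun and T. Peternell, "The pseudo-effective cone of a compact Kähler manifold and varieties of negative Kodaira dimension," *J. Algebraic Geom.*, 2013.

[14] S. Keel and J. McKernan, "Contractible extremal rays on $\overline M_{0,n}$," arXiv:alg-geom/9607009.

[15] D. Kleinbock, "Baker–Sprindžuk conjectures for complex analytic manifolds," arXiv:math/0210369.

[16] A. Sengupta, R. Tandon and O. Simeone, "Cache aided wireless networks: Tradeoffs between storage and latency," *Proc. CISS*, 2016.
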